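\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Phistar}{\Phi^{\star}}
\newcommand{\ustar}{u^{\star}}
\newcommand{\utgt}{u_{\mathrm{tgt}}}

\title{On the Convergence of Flow Map Training: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow maps generate samples in one step, and are commonly trained by regression on stop gradient targets. \citet{nath} proved that, for a general sampling density, the functional gradient flows of the MeanFlow and Lagrangian losses converge to the true flow map. At every stage of training, the learned map is a composition of the initialization and the true flow, joined at an intermediate time. Their proof fixes the training time and locates the intermediate time by analyzing a nonlinear characteristic system. We give a shorter proof that works in the opposite order. Once the intermediate time is fixed, the training time is an explicit integral, and each closed form follows from one application of the chain rule. The argument uses no auxiliary differential equation, no integrating factor and no uniform lower bound on the density. It therefore also covers densities that are merely continuous or that vanish on the diagonal. A change of variables in the same integral gives the $L^2$ rate for MeanFlow without the domination hypothesis used previously.
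\end{abstract}

\section{Introduction}

Flow matching models \citep{lipman,albergo,liu} turn noise into data by integrating a learned velocity field. Integration takes many network evaluations, so there is much interest in learning its result directly. Consistency models \citep{song} learn the endpoint of each trajectory, and flow maps \citep{boffi,geng,sabour} learn the jump between an arbitrary pair of times.

These models are usually regressed on a target that is computed from the model and then frozen by a stop gradient. The resulting update need not be the gradient of any loss \citep{goldstein}, so convergence does not follow from a descent argument. Nevertheless, the training dynamics can be solved exactly in function space. \citet{shen} did so for unweighted dynamics, and \citet[Theorem~1]{nath} for dynamics weighted by a sampling density $\rho$. The learned map follows the true flow on one side of an intermediate time and the initialization on the other. Following Shen et al., we call this the \emph{hand-off time}.

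For general $\rho$, the hand-off time is only an implicit function of the training time, and much of the existing proof is spent constructing and controlling it. \emph{Its inverse function, however, is an explicit integral.} We base the whole proof on this inverse.

\xhdr{Contributions} We show the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=2pt]
\item \textbf{A short proof of functional convergence.} We prove the main theorem of \citet{nath} in full, for both objectives and under weaker hypotheses (Theorem~\ref{thm:main}). The proof consists of one derivative per objective and the divergence of $\int_0^1 \diff\sigma/\sigma$.
\item \textbf{Rates by substitution.} We recover their $L^2$ rate by a one-dimensional change of variables. This also gives $L^2$ convergence when $\rho$ has no positive lower bound (Theorem~\ref{thm:l2}).
\end{enumerate}

\xhdr{Organization} Section~\ref{sec:background} recalls the objectives. Section~\ref{sec:analysis} states the results and explains the argument, and Section~\ref{sec:related} compares it with earlier work. Appendix~\ref{app:ode} lists the two textbook facts that we use, and Appendix~\ref{app:proofs} contains the complete proofs.

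\section{Background and preliminaries}
\label{sec:background}

\xhdr{Flow maps} Let $v:\R^d\times[0,1]\to\R^d$ be a velocity field and let $\Delta=\{(s,t):0\le s\le t\le1\}$. The true flow map $\Phistar:\R^d\times\Delta\to\R^d$ is defined by
\begin{equation}\label{eq:flow}
\partial_t\Phistar(x,s,t)=v(\Phistar(x,s,t),t),\qquad \Phistar(x,s,s)=x .
\end{equation}
As in \citet[Appendix~B.3]{nath}, it is understood throughout that this map is defined, that is, trajectories exist up to time $1$. Given a source distribution $p_0$, we write $p_s$ for the law of $\Phistar(z,0,s)$ when $z\sim p_0$.

\xhdr{Learning flow maps} A model is written in terms of its average velocity $u$ as
\[
\Phi(x,s,t)=x+(t-s)\,u(x,s,t),
\]
and $\ustar$ denotes the average velocity of $\Phistar$. The MeanFlow loss \citep{geng} and the Lagrangian loss \citep{sabour,nath} both have the form $\frac12\int\rho\,\|u-\mathrm{sg}(\utgt)\|^2$. Here $\rho$ is the sampling density on $\R^d\times\Delta$, the operator $\mathrm{sg}$ holds its argument constant when the loss is differentiated, and
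\begin{align}
\utgt^{\mathrm{MF}}&=v(x,s)+(t-s)\big((\nabla_xu)\,v(x,s)+\partial_su\big), &&\text{(MeanFlow)}\label{eq:tgt-mf}\\
\utgt^{\mathrm{L}}&=v(\Phi(x,s,t),t)-(t-s)\,\partial_tu. &&\text{(Lagrangian)}\label{eq:tgt-l}
\end{align}
We do not need $\rho$ to be normalized.

\section{Theoretical analysis of the training dynamics}
\label{sec:analysis}

\subsection{Setting}

\xhdr{Gradient flow} In $L^2(\R^d\times\Delta)$, the gradient of either loss with the target frozen is $\rho\,(u-\utgt)$. The dynamics in the optimization time $\tau\ge0$ are therefore
\begin{equation}\label{eq:gf}
\partial_\tau u_\tau=\rho\,(\utgt-u_\tau),
\end{equation}
where the target is computed from $u_\tau$. We set $\Phi_\tau=x+(t-s)u_\tau$.

\xhdr{Solutions} We read \eqref{eq:gf} in the classical sense. A solution is a function of $(\tau,x,s,t)$ that is continuous on $\{\tau\ge0,\ 0\le s<t\le1\}$, is differentiable in the interior of this set, and satisfies \eqref{eq:gf} there. Like the original theorem, ours describes a given solution and does not assert that one exists.

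\subsection{Convergence of the gradient flow}

We make two assumptions.

\begin{assumption}[Velocity and sampling density]\label{ass:v}
The velocity $v$ is locally Lipschitz. The density $\rho$ is continuous on $\R^d\times\Delta$, and positive where $s<t$.
\end{assumption}

\begin{assumption}[Initialization]\label{ass:u}
The function $u_0$ is continuous on $\R^d\times\Delta$.
\end{assumption}

These follow from Assumptions~1 and~2 of \citet{nath}, which also require $\rho$ to be locally Lipschitz and positive on the diagonal $s=t$. The next statement thus contains their Theorem~1. Their additional hypothesis in the Lagrangian case, continuity of $\Phistar$, holds automatically (Appendix~\ref{app:ode}).

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:v} and~\ref{ass:u} hold, and let $u_\tau$ solve \eqref{eq:gf}. Fix $x\in\R^d$ and $0\le s<t\le1$. For each $\tau\ge0$ there are unique $t_\tau\in[s,t)$ and $s_\tau\in(s,t]$ with
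\begin{equation}\label{eq:times}
\int_s^{t_\tau}\frac{\diff\sigma}{(t-\sigma)\,\rho(\Phistar(x,s,\sigma),\sigma,t)}=\tau,
\qquad
\int_{s_\tau}^{t}\frac{\diff\sigma}{(\sigma-s)\,\rho(x,s,\sigma)}=\tau .
\end{equation}
As $\tau$ runs from $0$ to $\infty$, the time $t_\tau$ increases from $s$ to $t$, and $s_\tau$ decreases from $t$ to $s$. The learned map is
\begin{align}
\Phi_\tau(x,s,t)&=\Phi_0\big(\Phistar(x,s,t_\tau),t_\tau,t\big), &&\text{(MeanFlow)}\label{eq:cf-mf}\\
\Phi_\tau(x,s,t)&=\Phistar\big(\Phi_0(x,s,s_\tau),s_\tau,t\big). &&\text{(Lagrangian)}\label{eq:cf-l}
\end{align}
For both objectives, $\Phi_\tau(x,s,t)\to\Phistar(x,s,t)$ as $\tau\to\infty$.
\end{theorem}

On the diagonal all the maps equal $x$, so the closed forms and the convergence hold there trivially, with $t_\tau=s_\tau=s$.

The proof is in Appendix~\ref{app:main}. The idea is to move the weight onto the $\tau$-derivative. With $w=1/((t-s)\rho)$, the two gradient flows become
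\begin{align}
\partial_s\Phi+(\nabla_x\Phi)\,v(x,s)-w\,\partial_\tau\Phi&=0, &&\text{(MeanFlow)}\label{eq:pde-mf}\\
\partial_t\Phi+w\,\partial_\tau\Phi&=v(\Phi,t). &&\text{(Lagrangian)}\label{eq:pde-l}
\end{align}
Each left-hand side is a total derivative as soon as a primitive of $-w$, respectively $w$, is substituted for $\tau$. We choose the primitive that vanishes at a prescribed time $r$. The initialization then enters the formula at $r$, so $r$ is the hand-off time.

One can read $w$ as a price: it is the training time needed to replace the initialization by the true flow on one unit of the interval $[s,t]$. Any piece that stops short of the diagonal has a finite price, so it is eventually learned. The whole interval has an infinite price, so a hand-off time always exists.

\xhdr{Rates of convergence} The dependence on $\rho$ can be read from \eqref{eq:times}. If $\rho\ge\rho_{\min}>0$, the two integrals are at most $\rho_{\min}^{-1}\log\frac{t-s}{t-t_\tau}$ and $\rho_{\min}^{-1}\log\frac{t-s}{s_\tau-s}$. Hence
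\begin{equation}\label{eq:gap}
\max\{t-t_\tau,\ s_\tau-s\}\le(t-s)\,e^{-\rho_{\min}\tau},
\end{equation}
which is the estimate behind the $L^\infty$ rates of \citet[Theorem~2]{nath}. For $\rho=(t-s)^a$ with $a>0$, a weight that they test numerically but that their Assumption~1 excludes, we get
\[
t-t_\tau=s_\tau-s=\big((t-s)^{-a}+a\tau\big)^{-1/a}.
\]
The same integral controls the error in their weighted norm,
\[
\|f\|_{L^2(p_s/\rho)}^2=\int_\Delta\int_{\R^d}\frac{\|f(x,s,t)\|^2}{\rho(x,s,t)}\,p_s(\diff x)\,\diff s\,\diff t .
\]

\begin{theorem}\label{thm:l2}
Let Assumptions~\ref{ass:v} and~\ref{ass:u} hold, and let $u_\tau$ solve \eqref{eq:gf} for the MeanFlow target. If $\|u_0-\ustar\|_{L^2(p_s/\rho)}<\infty$, then $\|u_\tau-\ustar\|_{L^2(p_s/\rho)}\to0$. If moreover $\rho\ge\rho_{\min}>0$, then
\[
\|u_\tau-\ustar\|^2_{L^2(p_s/\rho)}\le e^{-\rho_{\min}\tau}\,\|u_0-\ustar\|^2_{L^2(p_s/\rho)} .
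\]
\end{theorem}

The inequality is Theorem~3 of \citet{nath}. They obtain it from an energy identity, and impose a domination hypothesis on the solution (their Assumption~3) in order to differentiate under the integral sign. The proof in Appendix~\ref{app:l2} does not need that hypothesis.

\section{Related work}
\label{sec:related}

\xhdr{Transport equations} Following a first-order equation along curves is the classical method of characteristics \citep[Section~3.2]{evans}. Expressing a travel time as the integral of an inverse speed is equally classical. Our argument is an instance of these ideas, and its curves are the characteristics of \citet{nath}. The simplification comes from labeling each curve by its hand-off time and traversing it in flow time, so that it is known in advance.

\xhdr{Unweighted dynamics} The composition formulas also appear in \citet{shen}, concurrently with Nath et al. Shen et al.\ take gradients in the $L^2$ space of the sampling distribution. The density then cancels, which gives \eqref{eq:gf} with $\rho=1$. In that case the hand-off times are explicit exponentials, and the difficulty addressed here does not arise.

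\xhdr{Weighted dynamics} To our knowledge, the only earlier proof for general $\rho$ is that of \citet[Appendices~B.1 and~B.3]{nath}. Two of our ingredients occur in their paper. First, they write the evolution equations for $\Phi_\tau$, use the Lagrangian one, and remark that the MeanFlow one could be solved as well. Second, they use an integral like those in \eqref{eq:times} in a separate discussion of when characteristics reach the diagonal. We take this integral as the starting point.

Table~\ref{tab:compare} lists what this saves. Acting on their remark about $\Phi_\tau$ would remove only the third step. Our argument also removes the first, second and fifth, and with them the two hypotheses that they use: Lipschitz continuity of $\rho$ and its positivity on the diagonal. The fourth step remains, as the only estimate in our proof.

\begin{table}[ht]
\centering\small
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}
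\label{tab:compare}
\smallskip
\begin{tabular}{p{0.25\linewidth}p{0.39\linewidth}p{0.26\linewidth}}
\toprule
Step & \citet{nath} & This paper\\
\midrule
1. Construct the curves & Picard--Lindel\"of for auxiliary nonlinear equations involving $\rho$ & Given by a formula\\[3pt]
2. Relate them to $\Phistar$ & Change of parameter from optimization time to flow time & Already in flow time\\[3pt]
3. Integrate (MeanFlow) & Variation of constants, a substitution, and conversion from $u$ to $\Phi$ & The derivative is zero\\[3pt]
4. Reach every $\tau$ & Continuation of the curves, and an upper bound on an integrating factor & $\int_0^1\diff\sigma/\sigma=\infty$\\[3pt]
5. Find the limits of $t_\tau,s_\tau$ & Lower bound on $\rho$ along the curve, and Gr\"onwall's inequality & Immediate from step 4\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For the MeanFlow and Lagrangian gradient flows, the training time needed to reach a given hand-off time is an integral of $1/((t-s)\rho)$. Substituting this integral for $\tau$ gives the closed forms. Inverting it gives pointwise convergence, and using it as a change of variables gives the $L^2$ rate for MeanFlow.

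\xhdr{Limitations and future directions} We treat exact gradient flow in function space. The results of \citet{nath} on finite steps and adaptive normalization are not revisited. The explicit integral also relies on $\rho$ being independent of $\tau$, so sampling schedules that change during training would need a further argument.

\appendix

\section{Additional Reminders}
\label{app:ode}

We use two standard facts about \eqref{eq:flow}, valid for a locally Lipschitz $v$ whose trajectories exist up to time $1$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Uniqueness.} If $y$ is continuous on $[r,t]$ and $y'(q)=v(y(q),q)$ on $(r,t)$, then $y(t)=\Phistar(y(r),r,t)$.
\item \emph{Continuous dependence.} The map $\Phistar$ is continuous on $\R^d\times\Delta$.
\end{itemize}
See \citet[Theorems~II.1.1 and~V.2.1]{hartman}, applied after extending $v$ to be constant in time before $0$ and after $1$. The original proof uses both properties as well, the second as a hypothesis.

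\section{Main Proofs}
\label{app:proofs}

\subsection{Closed forms and pointwise convergence}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s<t$, let $w(x,s,t)=1/((t-s)\rho(x,s,t))$. Then \eqref{eq:gf} says that $w\,\partial_\tau\Phi=\utgt-u$. The product rule for $\Phi=x+(t-s)u$ gives
\[
\utgt^{\mathrm{MF}}-u=\partial_s\Phi+(\nabla_x\Phi)\,v(x,s),
\qquad
\utgt^{\mathrm{L}}-u=v(\Phi,t)-\partial_t\Phi ,
\]
which proves \eqref{eq:pde-mf} and \eqref{eq:pde-l}. Now fix $x$ and $0<s<r<t<1$, and set
\[
x_q=\Phistar(x,s,q),\qquad
A(q,r)=\int_q^r w(x_\sigma,\sigma,t)\,\diff\sigma,\qquad
B(r,q)=\int_r^q w(x,s,\sigma)\,\diff\sigma .
\]

\emph{MeanFlow.} On $(s,r)$, the derivative of $q\mapsto\Phi_{A(q,r)}(x_q,q,t)$ is the left-hand side of \eqref{eq:pde-mf}, so it is zero. The values at $q=s$ and $q=r$ therefore agree:
\begin{equation}\label{eq:key-mf}
\Phi_{A(s,r)}(x,s,t)=\Phi_0(x_r,r,t).
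\end{equation}

\emph{Lagrangian.} On $(r,t)$, the derivative of $y(q)=\Phi_{B(r,q)}(x,s,q)$ is the left-hand side of \eqref{eq:pde-l}, so $y'(q)=v(y(q),q)$. Since $y(r)=\Phi_0(x,s,r)$, uniqueness gives
\begin{equation}\label{eq:key-l}
\Phi_{B(r,t)}(x,s,t)=\Phistar(\Phi_0(x,s,r),r,t).
\end{equation}
With $r$ fixed, both identities extend by continuity to $s=0$ and to $t=1$.

\emph{Inversion.} Let $C$ bound the continuous functions $\rho(x_\sigma,\sigma,t)$ and $\rho(x,s,\sigma)$ for $\sigma\in[s,t]$. Then
\[
A(s,r)\ge\frac1C\log\frac{t-s}{t-r},\qquad B(r,t)\ge\frac1C\log\frac{t-s}{r-s}.
\]
As $w$ is positive and continuous off the diagonal, $r\mapsto A(s,r)$ is an increasing bijection $[s,t)\to[0,\infty)$, and $r\mapsto B(r,t)$ is a decreasing bijection $(s,t]\to[0,\infty)$. Their inverses are the times $t_\tau$ and $s_\tau$ of \eqref{eq:times}, which thus have the stated monotonicity and limits.

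For $\tau>0$, taking $r=t_\tau$ in \eqref{eq:key-mf} and $r=s_\tau$ in \eqref{eq:key-l} gives \eqref{eq:cf-mf} and \eqref{eq:cf-l}. For $\tau=0$ these are trivial. As $\tau\to\infty$, their right-hand sides tend by continuity to $\Phi_0(x_t,t,t)$ and $\Phistar(\Phi_0(x,s,s),s,t)$. Both equal $\Phistar(x,s,t)$, because $\Phi_0$ is the identity on the diagonal.
\end{proof}

\subsection{Convergence rates}
\label{app:l2}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Write $e_\tau=u_\tau-\ustar$. Fix $\tau\ge0$, $z\in\R^d$ and $t\in(0,1]$, and let
\[
z_q=\Phistar(z,0,q),\qquad H(q)=\int_0^q w(z_\sigma,\sigma,t)\,\diff\sigma .
\]
As above, $H$ is a $C^1$ bijection $[0,t)\to[0,\infty)$ with positive derivative. By \eqref{eq:times}, the hand-off time $r=t_\tau$ of the point $(z_s,s,t)$ satisfies $H(r)=H(s)+\tau$. Hence $s\mapsto r$ is a $C^1$ bijection from $[0,t)$ onto $\{r\in[0,t):H(r)\ge\tau\}$, and
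\[
\frac{\diff s}{(t-s)\,\rho(z_s,s,t)}=\frac{\diff r}{(t-r)\,\rho(z_r,r,t)} .
\]
Subtracting $z_t$ from both sides of \eqref{eq:cf-mf}, taken at $x=z_s$, gives
\[
(t-s)\,e_\tau(z_s,s,t)=(t-r)\,e_0(z_r,r,t).
\]
Changing variables from $s$ to $r$, we obtain
\[
\int_0^t\frac{\|e_\tau(z_s,s,t)\|^2}{\rho(z_s,s,t)}\,\diff s
=\int_{\{H(r)\ge\tau\}}\frac{t-r}{t-s(r)}\;\frac{\|e_0(z_r,r,t)\|^2}{\rho(z_r,r,t)}\,\diff r .
\]
Integrate over $t\in(0,1]$ and $z\sim p_0$. Since $z_s\sim p_s$, Tonelli's theorem turns the left-hand side into $\|e_\tau\|^2_{L^2(p_s/\rho)}$. The right-hand side becomes the integral defining $\|e_0\|^2_{L^2(p_s/\rho)}$, with the integrand multiplied by $(t-r)/(t-s(r))$ where $H(r)\ge\tau$, and by $0$ elsewhere.

This multiplier is at most $1$, and at each point with $r<t$ it vanishes for large $\tau$. Dominated convergence gives the first claim. If $\rho\ge\rho_{\min}$, the multiplier is at most $e^{-\rho_{\min}\tau}$ by \eqref{eq:gap}, which gives the second.
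\end{proof}

\end{document}
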